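# The Price of Sampling in Conditional Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport plan between two conditional distributions can be learnt from joint samples by fitting an implicit generator that is run $k$ times at each observed covariate. The known dimension-free guarantees for this approach measure error through a kernel. We determine the best achievable error in transport cost and Wasserstein distance. Consider $m$ observations with responses in $[0,1]^d$, $d\ge3$, and a model of $M$ plans whose best member has error $\alpha$. The minimax error is

$$\alpha+n^{-1/2}+(k\sqrt n)^{-1/d}+\Big(\frac{\alpha}{kL}\Big)^{1/(d+1)},\qquad n=\frac m{\log_2M},$$

where $L\in[1,k]$ is an explicit logarithmic factor. The upper and lower bounds agree up to constants, except for a factor $1+\log L$ on the first term. Thus the curse of dimensionality can be moved from the data to the simulations, but no sampling-based method escapes it. For fixed $k$, a small model error is amplified to $(\alpha/k^2)^{1/(d+1)}$ even with unlimited data. We also show that kernel least squares is optimal for bounded $k$ and suboptimal for $k=m$. For $d\ge5$, spreading the same number of draws unequally over the covariates reduces the amplification to a logarithmic factor.

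## 1 INTRODUCTION

Conditional optimal transport (COT) compares two conditional laws at each value of a covariate. It is used to predict responses to treatment (Bunne et al., 2022) and to bound causal effects (Lin et al., 2026). When the covariate is continuous, each conditional law is observed at most once.

Manupriya et al. (2024) showed how to estimate a plan in this situation. They model it by a generator, run the generator repeatedly at each observed covariate, and compare the outputs with the single observed response through a kernel least-squares penalty. They bound the excess of the regularized objective by $O(m^{-1/4})$, with an exponent that does not depend on the dimension.

That bound leaves three questions open. How close are the cost and the marginals of the fitted plan to the truth? How many generator draws are needed? What happens if the model is only approximately correct? We answer all three for the class of methods that use a generator only through its outputs.

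The answer has a simple interpretation. At resolution $\epsilon$ the response space has $\epsilon^{-d}$ cells. A response is informative at this resolution only if a draw lands in its cell, which may have probability as small as $k\epsilon^d$. This probability must exceed the sampling noise $n^{-1/2}$. It must also exceed $\alpha/\epsilon$, the mass that model error can move between neighbouring cells. These two requirements give the last two terms of the rate, except for $L$. That factor appears because spare data can pay for a statistic of high variance, which makes $k$ draws act like as many as $k^2$.

Table 1 places the result among the closest works.

**Contributions**

- We find the minimax error of COT with implicit models, jointly in the sample size, number of draws, model size and model error (Theorem 1). For models of two plans, the lower bound also applies to every estimator of the COT value.
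- We find the minimax error when a fixed total of draws may be placed freely and adaptively (Theorem 2). It can be smaller by a polynomial factor.
- We show that kernel least squares with two draws is minimax optimal. We also show that no kernel improves on $m^{-1/d}$, even with exact embeddings (Theorem 3).

**Table 1: Guarantees in the closest works.**

| | Manupriya et al. (2024) | Martino et al. (2026) | Gerber and Polyanskiy (2024) | This work |
|---|---|---|---|---|
| Setting | conditional | conditional | unconditional | conditional |
| Error | regularized objective | MMD | testing error | cost and $W_1$ |
| Dependence on draws | not analysed | upper bound | upper and lower bounds | upper and lower bounds |

## 2 PRELIMINARIES

Let $\mathcal Y=[0,1]^d$ with $d\ge3$. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and on the overlap constant $\kappa$ of Section 4.

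**Optimal Transport.** The cost $c$ is $1$-Lipschitz in each argument. This includes the squared Euclidean cost after rescaling. We write $W_c$ for the optimal transport cost and $W_1$ for the case $c(y,y')=|y-y'|$. Gluing couplings gives

$$|W_c(P,Q)-W_c(P',Q')|\le W_1(P,P')+W_1(Q,Q').\tag{1}$$

**Maximum Mean Discrepancy (MMD).** For a positive semidefinite kernel $\mathsf K$, let $\mathrm{MMD}^2(P,Q)=\iint\mathsf K\,d(P-Q)\,d(P-Q)$.

**Random Grids.** Draw $\xi$ uniformly from $[0,1]^d$. For $j\ge0$, the level-$j$ cells are the half-open cubes of side $r_j=2^{-j}$ with corners in $\xi+r_j\mathbb Z^d$. At most $N_j=2^{d(j+1)}$ of them meet $\mathcal Y$. Two points $y,y'$ lie in different level-$j$ cells with probability at most $\sqrt d\,|y-y'|/r_j$.

Let $P^{(j)}$ be the image of $P$ under rounding to the centres of level-$j$ cells. Rounding at level $-1$ is the constant map to the origin. Put

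$$\delta_j(P,Q)=\mathbb E_\xi\sum_{E\text{ of level }j}|P(E)-Q(E)|.$$

Telescoping a $1$-Lipschitz function along successive roundings gives, for $-1\le i\le J$,

$$W_1(P,Q)\le\mathbb E_\xi W_1(P^{(i)},Q^{(i)})+C\sum_{j=i+1}^Jr_j\delta_j(P,Q)+Cr_J.\tag{2}$$

If $\hat P$ is the empirical law of $b$ draws from $P$, the same argument gives

$$\mathbb E\,W_1(P^{(i)},\hat P^{(i)})\lesssim\sum_{j=0}^ir_j\sqrt{N_j/b}\lesssim r_i^{1-d/2}b^{-1/2}.\tag{3}$$

These tools are standard (Indyk and Thaper, 2003; Weed and Bach, 2019).

## 3 RELATED WORK

Tabak et al. (2021) and Bunne et al. (2022) learn conditional transport maps. Manupriya et al. (2024) learn plans with implicit models, and we adopt their formulation. Engression (Shen and Meinshausen, 2025) fits a conditional generator with a penalty of the same kind. For such penalties and parametric models, Martino et al. (2026) bound the squared conditional MMD by an approximation term plus $O(\log m/m+(mk)^{-1/2})$. Known comparisons between MMD and Wasserstein distances (Modeste and Dombry, 2024) can turn kernel bounds into transport bounds, but they do not say what other methods could achieve.

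Lin et al. (2026) and Park et al. (2026) obtain rates for the COT value and for conditional laws from smoothness in the covariate. We assume no such smoothness. Chae (2022) obtains Wasserstein rates governed by the size of a generator class, using Kantorovich potentials between exactly known candidate laws as discriminators. This corresponds to $k=\infty$ here. We use that idea at coarse scales, within the minimum-distance scheme of Yatracos (1985).

The closest work on the cost of simulation is likelihood-free hypothesis testing. Gerber and Polyanskiy (2024) find the trade-off between real and simulated samples for two unconditional laws separated in total variation, and study robustness in $L^2$. Gerber et al. (2023) analyse classifiers that compare cell counts. In these works all draws from a candidate can be pooled. In ours, every observation has its own law.

Two further ideas come from the testing and estimation of discrete distributions. The first is to mask light atoms by heavy ones (Batu et al., 2013; Chan et al., 2014). The second is the duality between polynomial approximation and moment matching (Jiao et al., 2018; Wu and Yang, 2019; Canonne et al., 2022). We combine them in a stick-breaking construction. It needs no Poisson approximation, and so stays exact when $k$ is fixed and $m\to\infty$.

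## 4 PROBLEM FORMULATION

We observe independent i.i.d. samples $(x_i,y_i)_{i\le m}$ and $(x_i',y_i')_{i\le m}$ from laws $s$ and $t$ on $\mathcal X\times\mathcal Y$. The covariate space $\mathcal X$ is an arbitrary standard Borel space. Write $s_x,t_x$ for the conditionals and $s_X,t_X$ for the covariate laws, which may differ. An auxiliary probability measure $a$ satisfies $a\le\kappa s_X$ and $a\le\kappa t_X$. The COT value is

$$V=\int W_c(s_x,t_x)\,da(x).$$

A generator maps a covariate $x$ and noise $\eta$ to a point of $\mathcal Y^2$. We identify it with its plan $\pi=(\pi_x)$, whose marginals are $\pi_{1,x}$ and $\pi_{2,x}$. Define

$$\mathcal C(\pi)=\iint c\,d\pi_x\,da,\qquad F(\pi)=\int\big[W_1(\pi_{1,x},s_x)+W_1(\pi_{2,x},t_x)\big]\,da,$$

$$\mathrm{Err}(\pi)=|\mathcal C(\pi)-V|+F(\pi).$$

By (1), $\mathcal C(\pi)\ge V-F(\pi)$. Hence

$$\mathrm{Err}(\pi)\le\mathcal C(\pi)-V+3F(\pi).\tag{4}$$

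A model $\Pi$ is a list of at most $M$ generators, where $2\le M\le2^m$. Put $n=m/\log_2M$. For $\alpha\in[0,1]$, the model is *$\alpha$-accurate* if some $\pi^*\in\Pi$ satisfies

$$|\mathcal C(\pi^*)-V|+\int W_1(\pi^*_{1,x},s_x)\,ds_X+\int W_1(\pi^*_{2,x},t_x)\,dt_X\le\alpha.$$

A *run at $x$* draws fresh noise and returns the output of every generator in $\Pi$ on that noise. A *$k$-draw procedure* sees the two samples, further covariates $x''_1,\dots,x''_m$ drawn from $a$, and $k$ runs at each of these $3m$ covariates. It then selects some $\hat\pi\in\Pi$. Minimizing any loss computed from the data and the generated points is such a procedure. The minimax error is

$$R(m,k,M,\alpha)=\inf_{k\text{-draw procedures}}\ \sup\ \mathbb E\,\mathrm{Err}(\hat\pi),$$

where the supremum is over all instances with an $\alpha$-accurate model. The cost $c$ and the parameters $\alpha,\kappa$ are known to the procedure.

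### 4.1 Sample-Based Estimation

A *discriminator* is a randomized rule that turns independent draws from two laws $P,Q$ into a function $f:\mathcal Y\to[-A,A]$. We require its mean $\bar f_{P,Q}=\mathbb Ef$ to be $\ell$-Lipschitz. Its *signal* is

$$\Delta(P,Q)=\int\bar f_{P,Q}\,d(P-Q).$$

Take finitely many discriminators, indexed by $j$, with constants $A_j,\ell_j$. Suppose that for all $P,Q$,

$$W_1(P,Q)\le e_0+\sum_j\omega_j\big(\Delta_j(P,Q)\big).\tag{5}$$

Here each $\omega_j$ is concave and nondecreasing on $[0,\infty)$, with $\omega_j(0)=0$. A signal is allowed to be negative only if its $\omega_j$ is linear.

Discriminator $j$ is used on the first $m_j\le m$ observations. For $\pi',\pi''\in\Pi$, let $f_{j,i}^{\pi',\pi''}$ be its output on draws from $\pi'_{1,x_i}$ and $\pi''_{1,x_i}$, taken from disjoint sets of runs. One more run provides $z_i^\pi\sim\pi_{1,x_i}$ for every $\pi$. Different discriminators may share runs. Set

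$$\hat\Delta^s_j(\pi)=\max_{\pi',\pi''\in\Pi}\Big|\frac1{m_j}\sum_{i\le m_j}\big[f_{j,i}^{\pi',\pi''}(z_i^\pi)-f_{j,i}^{\pi',\pi''}(y_i)\big]\Big|.$$

Define $\hat\Delta_j^t$ in the same way from the second sample and the second marginals. Let $\hat{\mathcal C}(\pi)$ be the average cost over one run at each $x_i''$. Our estimator is

$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \hat{\mathcal C}(\pi)+3\kappa\sum_j\big[\omega_j(\hat\Delta^s_j(\pi))+\omega_j(\hat\Delta^t_j(\pi))\big].\tag{6}$$

**Lemma 1.** *Let $n_j=m_j/\log_2M$. If (5) holds and $\Pi$ is $\alpha$-accurate, then*

$$\mathbb E\,\mathrm{Err}(\hat\pi)\lesssim\alpha+n^{-1/2}+e_0+\sum_j\omega_j\big(\ell_j\alpha+A_jn_j^{-1/2}\big).$$

The size $A_j$ of a discriminator multiplies only the sampling noise, whereas model error acts through its mean. When data are plentiful, we can therefore afford a large statistic with a bounded mean. The next lemma provides one. With $2Db$ draws from each law, it resolves the masses of a cell as well as a comparison of counts would with $D^2b$ draws.

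**Lemma 2.** *Let $D,b\ge1$ be integers and $K=D^2b$. There is a statistic $T$ of $2Db$ Bernoulli$(p)$ and $2Db$ Bernoulli$(q)$ variables, all independent, with $|T|\le6\cdot36^D$. For all $p,q\in[0,1]$, its mean $\tau(p,q)$ satisfies*

$$|\tau(p,q)|\le1,\qquad(p-q)\,\tau(p,q)\gtrsim\frac{(p-q)^2}{|p-q|+\sqrt{(p+q)/K}+1/K}.$$

We apply this statistic to the cells of the random grids, with a degree $D$ that depends on the level. This gives the upper bound in our main result.

**Theorem 1.** *Let $d\ge3$ and $k\ge2$. Define*

$$L=\min\big\{k,\ \log(e+n^{(d+1)/2}k\alpha^d)\big\},$$

$$\epsilon_*=\alpha+n^{-1/2}+(k\sqrt n)^{-1/d}+\Big(\frac\alpha{kL}\Big)^{1/(d+1)}.$$

1. *$R(m,k,M,\alpha)\lesssim\epsilon_*+\alpha\log L$.*
2. *$R(m,k,M,\alpha)\gtrsim\epsilon_*$. This holds already for $c(y,y')=|y-y'|$ and $a=s_X=t_X$.*
3. *If $M=2$, every real-valued estimator $\hat V$ based on the same information has worst-case error $\mathbb E|\hat V-V|\gtrsim\epsilon_*$.*

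The proofs are in Supplementary §S1.1–S1.4. The two bounds agree up to constants if $\alpha=0$, if $k$ is bounded, or if $\alpha^d\le1/(kL^2)$. They never differ by more than a factor $O(\log\log(8mk))$. The upper bound also holds for the value estimate $\hat{\mathcal C}(\hat\pi)$.

### 4.2 Allocating the Draws

A $k$-draw procedure makes $3mk$ runs. Let $R^{\rm free}$ be the minimax error when these runs may be placed at any covariates, adaptively and after seeing the data.

**Theorem 2.** *For $d\ge5$ and $k\ge2$,*

$$\alpha+n^{-1/2}+(kn)^{-1/d}\ \lesssim\ R^{\rm free}\ \lesssim\ \alpha\log(e/\alpha)+n^{-1/2}+(kn)^{-1/d}.$$

*The upper bound is attained with the number of runs for each observation fixed in advance.*

The allocation checks coarse scales at many covariates with few draws, and fine scales at few covariates with many draws. The proof is in §S1.5.

### 4.3 Kernel Least Squares

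Manupriya et al. (2024) analyse the minimizer over $\Pi$ of

$$\mathcal C(\pi)+\frac{\lambda_1}m\sum_i\mathrm{MMD}^2(\pi_{1,x_i},\delta_{y_i})+\frac{\lambda_2}m\sum_i\mathrm{MMD}^2(\pi_{2,x'_i},\delta_{y'_i}).\tag{7}$$

Its *two-draw version* replaces $\mathcal C$ by $\hat{\mathcal C}$. It also replaces each term $\mathrm{MMD}^2(P,\delta_y)$ by $\mathsf K(z,z')-2\mathsf K(z,y)$, where $z,z'$ are independent draws from $P$.

**Theorem 3.**

1. *For a suitable kernel and weights depending on $(n,\alpha)$, the two-draw version satisfies $\mathbb E\,\mathrm{Err}\lesssim n^{-1/(2d)}+\alpha^{1/(d+1)}$. This is the minimax rate for bounded $k$.*
2. *Let $c(y,y')=|y-y'|$ and let $m$ exceed a universal constant. For every continuous kernel there is an instance, with a $0$-accurate model of two plans, on which the minimizer of (7) has $\mathbb E|\mathcal C(\hat\pi)-V|\gtrsim m^{-1/d}$ for all $\lambda_1,\lambda_2\ge0$.*

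The proof is in §S1.6.

## 5 IMPLICATIONS

**Correct models.** When $\alpha=0$, an error of order $\epsilon$ is attainable exactly when $n\gtrsim\epsilon^{-2}$ and $k^2n\gtrsim\epsilon^{-2d}$. A transport error of order $n^{-1/4}$ therefore requires $k\gtrsim n^{(d-2)/4}$. This does not contradict the bound of Manupriya et al. (2024), which concerns their regularized objective.

Their implicit estimator takes $k=m$. For fixed $M$ and $d\ge5$, Table 2 compares the possibilities at that budget.

**Table 2: Worst-case transport error for a correct model.**

| Method | Error |
|---|---|
| Objective (7), any kernel, exact embeddings | at least $m^{-1/d}$ |
| Best use of $m$ draws per covariate | $m^{-3/(2d)}$ |
| Best use of the same total number of draws | $m^{-2/d}$ |

**Approximate models.** Fix $k$ and $0<\alpha\le k^{-3/d}$, and let $m\to\infty$. Then $L=k$, and the minimax error settles at order $(\alpha/k^2)^{1/(d+1)}$, although the total number of draws tends to infinity. No choice of loss removes this amplification. By Theorem 2, a change of allocation reduces it to $\alpha\log(e/\alpha)$ when $d\ge5$.

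**Neural generators.** Suppose a generator has $p$ bounded weights and its output is Lipschitz in them. Rounding the weights to a sufficiently fine grid gives $\log M=O(p\log(mk))$ and a negligible change in $\alpha$. The upper bounds then hold with $n$ of order $m/(p\log(mk))$.

## 6 CONCLUSION

We have determined how data, generator draws and model error together limit conditional optimal transport with implicit models. The factors $\log L$ in Theorem 1 and $\log(e/\alpha)$ in Theorem 2 remain unresolved.

The estimator (6) enumerates the model, and we make no claim that it is computationally efficient. The lower bounds are worst-case statements about access through samples. They leave room for methods that evaluate likelihoods, search over the generator's noise, or exploit smoothness in a low-dimensional covariate.

## S1 THEORETICAL PROOFS

### S1.1 Proof of Lemma 1

For each triple $(\pi,\pi',\pi'')$, the average in the definition of $\hat\Delta_j^s$ has i.i.d. terms bounded by $2A_j$. Their mean is

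$$\iint\bar f_{j,\pi'_{1,x},\pi''_{1,x}}\,d(\pi_{1,x}-s_x)\,ds_X(x).$$

Let $Z_j^s$ be the largest deviation from this mean over the at most $M^3$ triples. Hoeffding's maximal inequality gives $\mathbb EZ_j^s\lesssim A_jn_j^{-1/2}$.

For $\pi=\pi^*$ the mean is at most $\ell_j\alpha$ in absolute value. Therefore

$$\hat\Delta_j^s(\pi^*)\le\ell_j\alpha+Z_j^s.$$

Subtracting the means for the triples $(\pi,\pi,\pi^*)$ and $(\pi^*,\pi,\pi^*)$ gives

$$\int\Delta_j(\pi_{1,x},\pi^*_{1,x})\,ds_X\le\hat\Delta_j^s(\pi)+\ell_j\alpha+Z_j^s.$$

The same statements hold for $t$.

Let $U(\pi)$ be the sum over $j$ in (6), and put

$$Z=\sum_j\big[\omega_j(\ell_j\alpha+Z_j^s)+\omega_j(\ell_j\alpha+Z_j^t)\big].$$

Then $U(\pi^*)\le Z$. Integrate (5), and apply Jensen's inequality and the subadditivity of $\omega_j$. With the triangle inequality and the overlap condition, this gives, for every $\pi$,

$$F(\pi)\le\kappa\big(U(\pi)+Z+\alpha+2e_0\big).$$

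Let $Z_c=\max_\pi|\hat{\mathcal C}(\pi)-\mathcal C(\pi)|$, so that $\mathbb EZ_c\lesssim n^{-1/2}$. By (4) and the minimality of $\hat\pi$,

$$\begin{aligned}\mathrm{Err}(\hat\pi)&\le\hat{\mathcal C}(\pi^*)+3\kappa U(\pi^*)-V+Z_c+3\kappa(Z+\alpha+2e_0)\\&\le\alpha+2Z_c+3\kappa(2Z+\alpha+2e_0).\end{aligned}$$

Take expectations and use the concavity of the $\omega_j$ once more. ∎

### S1.2 Proof of Lemma 2

The mean of the statistic below is antisymmetric in $(p,q)$, so assume $\delta=p-q>0$.

**One batch.** Compare independent counts $U\sim\mathrm{Bin}(b,p)$ and $U'\sim\mathrm{Bin}(b,q)$. Let $u=\Pr(U>U')$ and $w=\Pr(U<U')$.

Pair the Bernoulli variables. The number $G$ of discordant pairs is $\mathrm{Bin}(b,\rho)$, where $\rho=p+q-2pq\le p+q$. Given $G$, the difference $U-U'$ is a sum of $G$ independent signs with mean $\gamma=\delta/\rho$.

For $G=2i+1$, the expected sign of this sum vanishes at $\gamma=0$, and its derivative in $\gamma$ is

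$$(2i+1)\binom{2i}i4^{-i}(1-\gamma^2)^i.$$

The derivative is nonnegative, and is $\gtrsim\sqrt G$ for $\gamma\le G^{-1/2}$. The expected sign is the same for $G=2i+2$ as for $G=2i+1$. Hence it is always $\gtrsim\min(1,\gamma\sqrt G)$.

If $b\rho\le1$, then $b\rho/2\le\Pr(G\ge1)\le b\rho$. If $b\rho>1$, the Paley–Zygmund inequality gives $\Pr(G\ge b\rho/2)\ge1/8$. Thus

$$\begin{cases}u-w\gtrsim b\delta,\quad u+w\le b\rho,&\text{if }b\rho\le1,\\u-w\gtrsim\min(1,\delta\sqrt{b/\rho}),&\text{if }b\rho>1.\end{cases}\tag{S1}$$

**Amplification.** Let $l$ be the largest odd integer with $2l-1\le D$, so that $l\ge D/4$. With $T_l$ the Chebyshev polynomial, define

$$h(x)=\frac1{2l}\int_0^x\Big(\frac{T_l(z)}z\Big)^2dz.$$

This is an odd polynomial of degree at most $D$. Since $|T_l(z)|=|\sin(l\arcsin z)|$, the integrand is at most $\min(l^2,z^{-2})$ on $[0,1]$, and at least $4l^2/\pi^2$ on $[0,1/l]$. Therefore

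$$\min(1,Dx)\lesssim h(x)\le1\qquad(0\le x\le1).$$

The function $h(\sin(\varphi-\psi))\,h(\sin(\varphi+\psi))$ is a trigonometric polynomial of degree at most $2D$ in each angle. It is even and $\pi$-periodic in each. So it equals $H(\sin^2\varphi,\sin^2\psi)$ for a polynomial $H$ of degree at most $D$ in each variable. This $H$ is antisymmetric, and $|H|\le1$ on $[0,1]^2$.

Write $u=\sin^2\varphi$ and $w=\sin^2\psi$ with $0\le\psi\le\varphi\le\pi/2$. The numbers $x=\sin(\varphi-\psi)$ and $y=\sin(\varphi+\psi)$ satisfy $xy=u-w$ and $0\le x\le y\le\sqrt{2(u+w)}$. Hence

$$H(u,w)\gtrsim\min(1,Dx,D^2xy)\gtrsim\min\Big(1,\frac{D(u-w)}{\sqrt{u+w}},D^2(u-w)\Big).$$

In both cases of (S1), the right side is $\gtrsim\min\big(1,\delta\sqrt{K/(p+q)},K\delta\big)$. So $\tau(p,q)=H(u,w)$ has the required properties.

**An unbiased estimate.** Form $2D$ independent batches. In the monomial expansion of $H$, replace $u^i$ by the indicator that $U>U'$ in all of the batches $1,\dots,i$. Replace $w^{i'}$ by the indicator that $U<U'$ in all of the batches $D+1,\dots,D+i'$. The result $T$ has mean $H(u,w)$.

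The coefficients of $H$ in the basis $T_i(2u-1)T_{i'}(2w-1)$ are at most $4$ in absolute value. The absolute values of the monomial coefficients of $T_i(2u-1)$ sum to $T_i(3)\le6^i$. Thus $|T|\le4(\sum_{i\le D}6^i)^2\le6\cdot36^D$. ∎

### S1.3 Proof of Theorem 1: Upper Bound

For $k\le4$, use Theorem 3(1), whose proof in §S1.6 does not rely on this section. Assume $k\ge5$.

**Fine discriminators.** At level $j$, draw a random grid. Let $f(y)$ be the statistic of Lemma 2, with parameters $D_j,b_j$, applied to the indicators that the draws fall in the cell of $y$. Given the grid, the mean of $f$ is constant on cells and bounded by $1$. Therefore

$$A_j=6\cdot36^{D_j},\qquad\ell_j=2\sqrt d/r_j.$$

Put $K_j=D_j^2b_j$ and $z_j=N_j/K_j$. The signal is nonnegative. Lemma 2 and the Cauchy–Schwarz inequality, applied over cells and grids, give

$$\delta_j^2\lesssim\Delta_j\,(\delta_j+\sqrt{z_j}+z_j).$$

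So the $j$-th term of (2) is at most $\omega_j(\Delta_j)$, where

$$\omega_j(g)=Cr_j\big(g+\sqrt{gz_j}+\sqrt g\,z_j^{1/4}\big).\tag{S2}$$

**Parameters.** Put

$$\epsilon=(k\sqrt n)^{-1/d}+\big(\alpha/(kL)\big)^{1/(d+1)}\le2.$$

Then

$$n^{-1/2}\le k\epsilon^d,\qquad\alpha\le kL\epsilon^{d+1}.\tag{S3}$$

Let $J\ge0$ be least with $r_J\le\epsilon$, so that $r_J\asymp\epsilon$. Choose

$$D_j=\max\Big\{1,\Big\lfloor\tfrac14\min\big(k-1,\log(e+\sqrt n\,\alpha/r_j)\big)\Big\rfloor\Big\},\qquad b_j=\Big\lfloor\frac{k-1}{4D_j}\Big\rfloor,$$

and $m_j=m$. Each discriminator needs $4D_jb_j+1\le k$ runs per covariate. Moreover $K_j\asymp kD_j$, and

$$\ell_j\alpha+A_jn^{-1/2}\lesssim g_j:=n^{-1/2}+\alpha/r_j.$$

Let $X=n^{(d+1)/2}k\alpha^d$. The definition of $\epsilon$ gives

$$\sqrt n\,\alpha/\epsilon\ge\tfrac12\min\big(X^{1/d},(XL)^{1/(d+1)}\big),$$

so $D_J\gtrsim L$. Since $\log(e+2^ix)\le(1+i)\log(e+x)$, we obtain

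$$K_j\gtrsim k\max\Big(1,\frac L{1+J-j}\Big)\qquad(0\le j\le J).\tag{S4}$$

**The coarse discriminator.** Let $i$ be the largest $j\in[0,J]$ with $r_j^{1-d/2}k^{-1/2}\le\alpha$. If there is none, set $i=-1$ and omit this step.

Take $\lfloor(k-1)/2\rfloor$ draws from each law and round them on a random level-$i$ grid. Choose an optimal $1$-Lipschitz Kantorovich potential for the two empirical measures, vanishing at the origin. Let $f$ be this potential composed with the rounding.

Then $|f|\le C$. The difference $|f(y)-f(y')|$ vanishes within a cell and is at most $|y-y'|+\sqrt d\,r_i$ otherwise. So the mean of $f$ is $C$-Lipschitz. By (3), its signal is at least $\mathbb E_\xi W_1(P^{(i)},Q^{(i)})-C\alpha$.

Use this discriminator with $\omega(g)=g$, together with the fine discriminators for $i<j\le J$. By (2), condition (5) holds with $e_0\lesssim\alpha+\epsilon$. The coarse discriminator contributes $O(\alpha+n^{-1/2})$ in Lemma 1. It remains to sum the three terms of $\omega_j(g_j)$.

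**First term.** We have $\sum_jr_jg_j\lesssim n^{-1/2}+\alpha(J-i)$. Suppose $\alpha>0$. For $i<j\le J$, the choice of $i$ and (S3) give

$$1\lesssim(r_j/\epsilon)^{d-2}<\frac1{k\alpha^2\epsilon^{d-2}}\le L(\epsilon/\alpha)^3.$$

Hence $J-i\lesssim1+\log L+\log(1+\epsilon/\alpha)$, and $\alpha(J-i)\lesssim\alpha+\alpha\log L+\epsilon$.

**Second term.** Use $g_j\le g_J$, (S4) and $d\ge3$. Then (S3) gives

$$\sum_jr_j\sqrt{g_jz_j}\lesssim\epsilon\sqrt{\frac{g_J}{kL\epsilon^d}}\sum_{h\ge0}2^{-h(d/2-1)}\sqrt{1+h}\lesssim\epsilon.$$

**Third term.** Use $\sqrt{g_j}\le n^{-1/4}+\sqrt{\alpha/r_j}$. By (S3), $(nk)^{-1}\le n^{-1/2}\epsilon^d$. Since $\epsilon\lesssim r_j$ and $d\ge3$, the first part contributes at most a constant times

$$\sum_j(nk)^{-1/4}r_j^{1-d/4}\lesssim n^{-1/8}\epsilon^{3/4}\sum_jr_j^{1/4}\lesssim n^{-1/2}+\epsilon.$$

By (S4) and (S3), the second part contributes at most a constant times

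$$\sqrt\alpha\sum_jr_j^{1/2-d/4}K_j^{-1/4}\lesssim\sqrt\alpha\,\epsilon^{1/2-d/4}(kL)^{-1/4}\le\alpha^{1/4}\epsilon^{3/4}\le\alpha+\epsilon.$$

Lemma 1 now proves part 1. ∎

### S1.4 Proof of Theorem 1: Lower Bounds

Take $c(y,y')=|y-y'|$ and $a=s_X=t_X$.

**Step 1: Reduction to one covariate.** Consider a random tuple $(\pi^0,\pi^1,s^0,s^1,t)$ of two measures on $\mathcal Y^2$ and three on $\mathcal Y$. For $\beta\in\{0,1\}$, let $\mathbb P_\beta$ be the joint law of one draw $Y\sim s^\beta$ and $k$ draws from each plan, averaged over the tuple. Suppose that for both $\beta$:

- **(A)** $\mathbb E\big[\,|\int c\,d\pi^\beta-W_1(s^\beta,t)|+W_1(\pi_1^\beta,s^\beta)+W_1(\pi_2^\beta,t)\big]\le\alpha/2$.
- **(B)** $\mathbb E\,W_1(\pi_1^{1-\beta},s^\beta)\ge\rho$ and $\mathbb E[W_1(s^1,t)-W_1(s^0,t)]\ge\rho$.
- **(C)** $\chi^2(\mathbb P_0\|\mathbb P_1)\le1/(10n)$.

We claim that parts 2 and 3 then hold with $\rho$ in place of $\epsilon_*$.

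Let $\mathcal X$ consist of $B=\lfloor\log_2M\rfloor$ groups of $G$ points, with the uniform law. Attach an independent tuple to each point. For each vector in $\{0,1\}^B$, the model contains the plan that uses $\pi^{\beta_l}$ on group $l$. The truth uses $s^{\beta_l}$ and $t$ on group $l$, for a uniformly random vector. The noise has independent coordinates for each covariate and each of the two local plans. A run therefore amounts to one independent draw from each. (It also follows that reusing noise across distinct covariates would not help.)

Let $G\to\infty$. By the law of large numbers, two things hold with probability tending to one. The model is $\alpha$-accurate, and each candidate has error at least $\rho/2$ times its fraction of wrong bits. If $\alpha=0$, accuracy holds almost surely by (A).

The $3m$ sampled covariates are also distinct with probability tending to one. So the experiment is within $o(1)$ in total variation of the one in which every sampled covariate receives a fresh tuple. In that experiment only the first sample and its runs depend on the bits. By (C), flipping one bit gives a Kullback–Leibler divergence of at most $(m/B)/(10n)\le1/5$. By Pinsker's inequality, every procedure gets each bit wrong with probability at least $1/3$. This proves the claim for plans.

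If $M=2$, then $B=1$. By (B), the two possible values of $V$ concentrate around numbers that differ by at least $\rho$. The same testing bound proves the claim for $\hat V$.

**Step 2: The terms $\alpha$ and $n^{-1/2}$.** Take two points at distance $\alpha/8$. Let $s^0=t$ be the point mass at a uniformly chosen one, and let $s^1$ be the point mass at the other. Let both plans be the point mass at $(y_0,y_0)$, where $y_0$ is the first of the two points. Then $\mathbb P_0=\mathbb P_1$, and (A)–(C) hold with $\rho=\alpha/16$.

Next take two points at distance $1$. Let $t$ be the point mass at the first, let $s^\beta$ give mass $\frac12+\frac\beta{10\sqrt n}$ to the second, and let $\pi^\beta=s^\beta\otimes t$. Then (A)–(C) hold with $\rho=1/(10\sqrt n)$.

**Step 3: A signed measure.** Fix an integer $1\le D\le2k$ and $0<\theta\le1/2$. Put

$$\Lambda=\frac D{50k},\qquad\zeta=\frac{\theta\Lambda}{2D^2}=\frac\theta{100kD}.$$

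Markov's inequality states that a polynomial $f$ of degree at most $D$ satisfies $\|f'\|\le(2D^2/\Lambda)\|f\|$ in the supremum norm on $[0,\Lambda]$. If $f(0)=0$, then $|f|\le\theta\|f\|$ on $[0,\zeta]$. So the norm is attained on $[\zeta,\Lambda]$, and

$$|f(\zeta)|\le\theta\max_{[\zeta,\Lambda]}|f|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[\zeta,\Lambda]$, of total variation at most $\theta$, with $\int v^p\,d\nu=\zeta^p$ for $1\le p\le D$. We call this the *matched* case. We also allow the *plain* case, in which $D=1$ and $\nu=0$.

In both cases, $\sigma=\delta_\zeta-\nu$ satisfies

$$\Big|\int v^p\,d\sigma\Big|\le2\theta e^{-D}(e\Lambda)^p\qquad(p\ge1).\tag{S5}$$

Indeed, the left side is always at most $2\theta\Lambda^p$, and it vanishes for $1\le p<D$.

**Step 4: The random tuple.** Let $N=\lceil1/\zeta\rceil$ and $r=c_1(\theta/(kD))^{1/d}$. For a small $c_1=c_1(d)\le1$, the grid of mesh $r$ in $\mathcal Y$ contains $N$ disjoint pairs of adjacent points and one spare point. Call the pairs *blocks*.

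There are three types of block, *honest*, *lying* and *masking*, with associated measures

$$\mu_{\rm hon}=\delta_\zeta+\nu_-,\qquad\mu_{\rm lie}=\nu_+,\qquad\mu_{\rm mask}=\delta_\Lambda.$$

Together these form a measure $\mu$ on pairs (type, $v$), of total mass $|\mu|\in[2,3]$.

Independently for each block $i$, draw its type and a number $v_i$ from the law proportional to $v^{-1}d\mu$. Choose one of its two points uniformly as *home*, and call the other *away*. Give block $i$ the mass

$$w_i=v_i\prod_{l<i}(1-v_l).$$

All five measures put the leftover mass at the spare point (on the diagonal, for the plans). Within a block, $t$ and the second marginals of both plans sit at home. The remaining marginals are as follows.

| Type | $\pi_1^0$ | $\pi_1^1$ | $s^0$ | $s^1$ |
|---|---|---|---|---|
| honest | home | away | home | away |
| lying | home | away | away | home |
| masking | half on each | half on each | half on each | half on each |

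Let $W=\mathbb E\sum_iw_i$. Then $W\ge1-(1-\zeta)^N\ge1/2$. By independence, the expected total mass of a type is $W|\mu_{\rm type}|/|\mu|$.

For two measures with the same block masses, $W_1$ equals $r$ times the total variation distance. So the quantity inside the expectation in (A) is $2r$ times the lying mass. Its mean is at most $r\theta$, and is zero in the plain case.

The two quantities in (B) are $r$ times the honest mass, and $r$ times the honest mass minus the lying mass. Thus (B) holds with $\rho=r/12$.

**Step 5: The divergence.** We show that

$$\chi^2(\mathbb P_0\|\mathbb P_1)\le8\theta^2e^{-D},\tag{S6}$$

and that $\mathbb P_0=\mathbb P_1$ in the matched case with $D=2k$.

The two laws agree on the event that $Y$ is the spare point. Otherwise, let $i$ be the block of $Y$, and reveal the parameters of all other blocks. This can only increase the divergence. The revealed parameters and $Y$ have the same joint law for both $\beta$, so it suffices to bound the divergence conditionally on them.

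Given all parameters, $Y$ falls in block $i$ with probability $v_i\varrho$, where $\varrho=\prod_{l<i}(1-v_l)$. Hence the type and the number $v=v_i$ have conditional law $\mu/|\mu|$. Let $E$ be the indicator that $Y$ is away. Then $E=\beta$ in an honest block, $E=1-\beta$ in a lying block, and $E$ is uniform in a masking block.

Each of the $2k$ draws falls in an earlier block with probability $1-\varrho$, in block $i$ with probability $\varrho v$, and later (or at the spare point) with probability $\varrho(1-v)$. Its conditional law in the first and last cases does not depend on block $i$.

Fix the set of draws that fall in block $i$, say $j$ of them. Fix also the values of all other draws, of which $l$ fall later. Given $v$, this event has probability

$$\Gamma\,v^j(1-v)^l,$$

where $\Gamma$ does not depend on block $i$. For a fixed set of $j$ draws, the factors $\Gamma$ sum to $\varrho^j\le1$ over the values of the other draws.

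If $j=0$, the outcome has the same probability for both $\beta$.

If $j\ge1$, the second coordinate of a draw in block $i$ reveals home, and hence $E$. For each value of $E$, just one configuration inside the block can arise from an honest or lying type: every draw from $\pi^0$ starts at home, and every draw from $\pi^1$ starts away. All other configurations arise only from the masking type, so their probabilities do not depend on $\beta$.

For the two distinguished configurations, the probabilities under $\beta=0$ and $\beta=1$ differ by $\pm\Gamma I_{jl}/|\mu|$, where

$$I_{jl}=\int v^j(1-v)^l\,d\sigma(v).$$

In the matched case with $D=2k$, every $I_{jl}$ vanishes, because $j\ge1$ and $j+l\le2k$. So the two laws coincide.

In general, the masking type gives each distinguished configuration probability at least

$$\frac\Gamma{2|\mu|}\Big(\frac\Lambda2\Big)^j(1-\Lambda)^{2k}.$$

Expanding $(1-v)^l$ and using (S5) gives

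$$|I_{jl}|\le2\theta e^{-D}(e\Lambda)^j(1+e\Lambda)^{2k}.$$

Sum over all outcomes, using $|\mu|\ge2$ and $\Lambda\le1/25$:

$$\begin{aligned}\chi^2&\le8\theta^2e^{-2D}(1+e\Lambda)^{4k}(1-\Lambda)^{-2k}\sum_{j=1}^{2k}\binom{2k}j(2e^2\Lambda)^j\\&\le8\theta^2\exp\big(-2D+(4e+4+4e^2)k\Lambda\big).\end{aligned}$$

Since $4e+4+4e^2<50$ and $50k\Lambda=D$, this proves (S6).

**Step 6: Parameters.** In the plain case, take $\theta=1/(10\sqrt n)$. Then (A)–(C) hold with $\rho\asymp(k\sqrt n)^{-1/d}$.

It remains to obtain the term $\epsilon_2=(\alpha/(kL))^{1/(d+1)}$. By Step 2 we may assume $\epsilon_2\ge\alpha>0$. Use the matched case with

$$D=\lceil2L\rceil\le2k,\qquad\theta=\frac\alpha{10\epsilon_2}.$$

Then $r=c_1(L/(10D))^{1/d}\epsilon_2$. So $r\asymp\epsilon_2$ and $r\theta\le\alpha/2$, which gives (A) and (B).

If $L=k$, then $D=2k$ and the divergence is zero. Otherwise $L=\log(e+X)$, with $X=n^{(d+1)/2}k\alpha^d$. In that case $XL\le e^{2L}$, and

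$$n\theta^2=\tfrac1{100}(XL)^{2/(d+1)}\le\tfrac1{100}e^L.$$

So (S6) gives (C).

Each of the four terms of $\epsilon_*$ is therefore a lower bound up to a constant. This proves parts 2 and 3. ∎

### S1.5 Proof of Theorem 2

**Upper bound.** Put $\epsilon=\alpha+C_0\big(n^{-1/2}+(kn)^{-1/d}\big)$ for a large constant $C_0$. We may assume $\epsilon\le1$, since $\mathrm{Err}$ is bounded. Let $J$ be largest with $r_J\ge\epsilon$. For $0\le j\le J$, use the fine discriminator of §S1.3 with

$$D_j=1,\qquad\gamma_j=\max\{\epsilon,(\epsilon/r_j)^{9/8}\},\qquad b_j=\lceil N_j\gamma_j^{-2}\rceil,\qquad m_j=\lceil\gamma_j^{-2}\log_2M\rceil.$$

Since $n^{-1/2}\le\gamma_j\le1$, we have $m_j\le m$. The estimate $\hat{\mathcal C}$ takes $m$ runs. As $d\ge5$, the number of other runs is at most

$$2\sum_jm_j(4b_j+1)\lesssim\log M\sum_jr_j^{-d}(r_j/\epsilon)^{9/2}\lesssim\epsilon^{-d}\log M\lesssim C_0^{-d}mk.$$

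This is within the budget when $C_0$ is large.

In (S2) we now have $z_j\le\gamma_j^2$, and the argument of $\omega_j$ in Lemma 1 is $O(\gamma_j+\alpha/r_j)$. So level $j$ contributes $O(r_j\gamma_j+\alpha)$. Finally, $\sum_jr_j\gamma_j\lesssim\epsilon$ and $\alpha(J+1)\lesssim\alpha\log(e/\alpha)$. Apply (2) with $i=-1$, and then Lemma 1.

**Lower bound.** The plans in Step 2 of §S1.4 are deterministic, so runs carry no information there. This gives the terms $\alpha$ and $n^{-1/2}$.

For the last term, use the groups of Step 1 and the blocks of Step 4. Take $N=\lceil24kn\rceil$ blocks, all honest and each of mass $1/N$, on a grid of mesh $r\asymp N^{-1/d}$. The model is $0$-accurate, and each wrong bit adds at least $r/B$ to the error.

Condition on the observed covariates being distinct, which has probability tending to one as $G\to\infty$. At each $x_i$, call the block containing $y_i$ *marked*. Reveal the homes of all unmarked blocks at all covariates. These homes and the data are independent of the bits.

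A run depends on the bits only if one of its two draws falls in a marked block. Given the past, this has probability at most $2/N$, wherever the run is placed. When it happens, reveal the bit of that group.

The expected number of revealed bits is at most $6mk/N\le B/2$, and the unrevealed bits remain uniform. So the expected fraction of wrong bits is at least $1/4$, and the error is $\gtrsim(kn)^{-1/d}$. ∎

### S1.6 Proof of Theorem 3

**Part 1.** Let $\epsilon=n^{-1/(2d)}+\alpha^{1/(d+1)}$, choose $J$ with $r_J\asymp\epsilon$, and put $\lambda_1=\lambda_2=\lambda=\epsilon^{1-d}$. Use the kernel

$$\mathsf K(y,y')=\sum_{j=0}^J(r_J/r_j)^{1/2}\Pr(y,y'\text{ lie in the same level-}j\text{ cell}).$$

It is positive semidefinite, bounded by $C$, and $C/\epsilon$-Lipschitz in each argument. Hence $\mathrm{MMD}^2\lesssim W_1/\epsilon$.

In the other direction, (2) and the Cauchy–Schwarz inequality give

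$$W_1\lesssim\epsilon+\Big(\sum_{j\le J}r_j^2N_j(r_j/r_J)^{1/2}\Big)^{1/2}\mathrm{MMD}\lesssim\epsilon+\epsilon^{1-d/2}\,\mathrm{MMD}.$$

Thus $3\kappa W_1\le C\epsilon+\lambda\,\mathrm{MMD}^2$. By (4), $\mathrm{Err}(\pi)$ is at most $C\epsilon$ plus

$$\mathcal C(\pi)-V+\lambda\int\mathrm{MMD}^2(\pi_{1,x},s_x)\,ds_X+\lambda\int\mathrm{MMD}^2(\pi_{2,x},t_x)\,dt_X.$$

Up to a constant that does not depend on $\pi$, this expression is the mean of the two-draw objective. The expected uniform deviation over $\Pi$ is $O((1+\lambda)n^{-1/2})$. At $\pi^*$ the expression is at most $\alpha+C\lambda\alpha/\epsilon$. All these terms are $O(\epsilon)$.

**Part 2.** Let $\Phi$ be the feature map of the kernel. Rescale so that its image has diameter $1$, attained at points $u,v$. (If the diameter is zero, the penalties are constant, and the instance below works with any $u,v$.)

Let $U$ be uniform on $\mathcal Y$, and put $\tau=1/(20\sqrt m)$. An empirical measure of $800m$ draws from $U$ has expected squared MMD to $U$ at most $1/(1600m)$. So some such measure $U'$ has $\mathrm{MMD}(U,U')\le\tau/2$. Set

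$$P=\tfrac12U+\tfrac14\delta_u+\tfrac14\delta_v,\qquad Q=\tfrac12U'+(\tfrac14+\tau)\delta_u+(\tfrac14-\tau)\delta_v.$$

The measure $Q$ has at most $800m+2$ atoms, so a volume argument gives $W_1(P,Q)\gtrsim m^{-1/d}$.

Let $s_x=P$ and $t_x=Q$ for all $x$. The model consists of an optimal plan from $P$ to $Q$, and the diagonal plan from $Q$ to itself. The diagonal plan has zero cost and the same second penalty. So it is selected whenever its first penalty is no larger.

Let $w=\int\Phi\,d(Q-P)$ and $Z_i=\langle w,\Phi(y_i)-\int\Phi\,dP\rangle$. The condition on the first penalty reads

$$\frac1m\sum_iZ_i\ge\tfrac12\|w\|^2.$$

Since $\|w-\tau(\Phi(u)-\Phi(v))\|\le\tau/4$, we have $\|w\|\le5\tau/4$ and $\langle w,\Phi(u)-\Phi(v)\rangle\ge3\tau/4$. So the $Z_i$ are centred and bounded by $5\tau/4$. The two atoms of $P$ force their standard deviation to be at least $3\tau/16$.

The threshold is therefore at most $\frac{25}6\tau\sqrt m<0.21$ standard errors. By the Berry–Esseen theorem, it is exceeded with probability at least $1/3$ once $m$ is larger than a universal constant. On that event,

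$$|\mathcal C(\hat\pi)-V|=W_1(P,Q)\gtrsim m^{-1/d}.\qquad∎$$
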